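# L-BFGS Can Be Polynomially Slower Than Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** L-BFGS is a default solver for smooth convex learning problems. It has remained open whether it shares the $O(\kappa\log(1/\varepsilon))$ iteration bound of gradient descent and of full BFGS, where $\kappa$ is the condition number. We show that it does not. For every memory $m\ge5$, there are $C^\infty$ strongly convex functions on which standard L-BFGS needs $\Omega(\kappa^{10/9}\log(1/\varepsilon))$ iterations. This holds even though every step is an exact line minimization and satisfies the strong Wolfe conditions. The cause is the usual rule that rescales the initial matrix by the newest curvature pair. Taking the minimum of the same scaling factor over the stored pairs restores the bound $O(m\kappa\log(1/\varepsilon))$, with no tuning and no dependence on the dimension.

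## 1 Introduction

Logistic regression, conditional random fields and many other models are routinely trained by the limited-memory BFGS method, L-BFGS [12, 9]. The method stores the last $m$ pairs of steps and gradient differences, and discards the oldest pair when a new one arrives. At each iteration it builds a preconditioner from these pairs, starting from a multiple of the identity whose scale is read off the newest pair [13, eq. (7.20)].

The theory of the full-memory method is well developed. Powell [14] proved that BFGS converges on convex functions, and Byrd and Nocedal [2] turned his trace and determinant argument into a general tool. Jin, Jiang and Mokhtari [7] showed that BFGS with an Armijo–Wolfe line search, started from the Hessian approximation $LI$, has rate $(1-\Omega(1/\kappa))^t$. It therefore matches gradient descent. Ding et al. [5] give explicit rates without strong convexity.

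Much less is known for L-BFGS. Liu and Nocedal [9] proved linear convergence on strongly convex functions. Their analysis and later ones [11, 10] rest on eigenvalue bounds that deteriorate exponentially in $m$, and faster rates have been obtained for modified methods [6]. The known failures concern nonsmooth objectives [1] or nonconvex ones [4]. For the related nonlinear conjugate gradient methods, Das Gupta et al. [3] give strongly convex examples on which the methods do no better than gradient descent. To our knowledge, the following question has not been answered:

*Does standard L-BFGS, with a fixed memory and a Wolfe line search, minimize every smooth strongly convex function in $O(\kappa\log(1/\varepsilon))$ iterations?*

**Our Contribution.** We answer the question negatively (Theorem 1). The proof isolates a *stalling phenomenon*. A step of very low curvature inflates the initial matrix, and this can make the next direction almost orthogonal to the gradient. We sustain the effect for order $n$ iterations with condition number $O(n^9)$. The total decrease over these iterations is that of a constant number of gradient steps. We then chain such runs so that the method accumulates no momentum across them.

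We also show that the scaling rule is responsible (Theorem 2). With the smallest scaling factor among the stored pairs, the complexity is linear in $\kappa$ for every Wolfe line search. The two rules coincide when $m=1$. Consequently, raising the memory of standard L-BFGS from one to five makes its worst-case exponent strictly worse.

**Notation.** We write $u\cdot v$ for the Euclidean inner product and $|u|$ for the norm. The construction uses a sufficiently small absolute constant $\delta_0$. Constants hidden in $O(\delta_0)$, $O(\delta)$ and similar error terms are absolute and do not depend on $\delta_0$. The letters $c,C$ denote positive constants that may depend on $\delta_0$ but on nothing else.

## 2 Worst-Case Complexity Problem

Let $f:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex with $L$-Lipschitz gradient. Put $\kappa=L/\mu$ and $f_\star=\min f$. For iterates $x_t$, write
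$$g_t=\nabla f(x_t),\qquad s_t=x_{t+1}-x_t,\qquad y_t=g_{t+1}-g_t,\qquad \Delta_t=s_t\cdot y_t .$$
The BFGS update by pair $t$ is
$$H\mapsto \Pi_tH\Pi_t^\top+\frac{s_ts_t^\top}{\Delta_t},\qquad \Pi_t=I-\frac{s_ty_t^\top}{\Delta_t}. \tag{1}$$
L-BFGS with memory $m$ forms $H_t$ by applying the updates $\max(0,t-m),\dots,t-1$, in this order, to $\gamma_tI$. It then sets $x_{t+1}=x_t-\alpha_tH_tg_t$. In *standard L-BFGS*, $\gamma_0>0$ is arbitrary and
$$\gamma_t=\Delta_{t-1}/|y_{t-1}|^2\qquad(t\ge1). \tag{2}$$
For $0<c_1<c_2<1$, the Wolfe conditions on the step size $\alpha_t$ are
$$f(x_{t+1})\le f(x_t)+c_1\,g_t\cdot s_t,\qquad g_{t+1}\cdot s_t\ge c_2\,g_t\cdot s_t. \tag{3}$$
The strong Wolfe conditions also require $|g_{t+1}\cdot s_t|\le c_2|g_t\cdot s_t|$. The line search is *exact* if $g_{t+1}\cdot s_t=0$.

We study the worst-case number of iterations needed to reach $f(x_t)-f_\star\le\varepsilon(f(x_0)-f_\star)$, with no restriction on $d$. Gradient descent with step $1/L$, or with exact line search, needs at most $\lceil\kappa\log(1/\varepsilon)\rceil$.

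## 3 Standard L-BFGS

This section describes runs of the method without reference to a function, states the stalling lemma, and gives the lower bound.

### 3.1 Exact Runs

**Definition 1** (Exact Run). A sequence $(g_t,r_t,\Delta_t)$ with $g_t\neq0$ and $\Delta_t>0$ is an *exact run with memory $m$* if
$$r_t=\frac{H_tg_t}{g_t\cdot H_tg_t},\qquad r_t\cdot g_{t+1}=0,$$
where $H_t$ is built by (1) and (2) from $s_t=-\Delta_tr_t$ and $y_t=g_{t+1}-g_t$.

In an exact run, $r_t\cdot g_t=1$ and $r_t\cdot y_t=-1$, so $s_t\cdot y_t=\Delta_t$ as required. The update (1) becomes
$$H\mapsto\Pi_tH\Pi_t^\top+\Delta_tr_tr_t^\top,\qquad \Pi_t=I+r_ty_t^\top .$$
We will repeatedly use
$$\Pi_tr_t=0,\qquad \Pi_t^\top y_t=0,\qquad \Pi_t^\top g_{t+1}=g_{t+1},\qquad r_{t+1}\cdot y_t=0. \tag{4}$$
The last identity follows from the secant equation $H_{t+1}y_t=s_t$.

### 3.2 Stalling Phenomenon

In the next lemma the gradients stay bounded away from zero, while the sum of the $\Delta_t$ stays bounded however long the run is.

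**Lemma 1** (Stalled Run). *There are absolute constants $\delta_0,C_0>0$ with the following property. Let $n\ge2$, $N=4n+1$ and $\Lambda=(n/\delta_0)^{9/2}$. There is a sequence $(g_t,r_t,\Delta_t)_{0\le t\le N}$ that is an exact run for every memory $m\ge5$, and there are orthonormal vectors $b,u$, such that:*

*(a) $|g_0|=\Delta_0=1$, $\Delta_N=\delta_0$, and $\sum_{t\ge1}\Delta_t\le0.01$.*

*(b) $r_t\cdot g_i\ge0.99$ for $1\le i\le t$. Also $r_t\cdot g_i\le0.6$ for $t<i$, and $r_0\cdot g_i\le0$ for $i\ge1$.*

*(c) $r_t\cdot g_0\in[0,1]$ for all $t$, and $r_t\cdot g_0=0$ for $t\ge4$. For $t\ge m\ge 5$, the vector $\Pi_{t-m}^\top\cdots\Pi_{t-1}^\top g_t$ is orthogonal to $g_0$.*

*(d) For every interval $I$ of indices on which the terms are defined,*
$$\Big|\sum_{t\in I}y_t\Big|^2\le C_0\sum_{t\in I}\Delta_t,\qquad \Big|\sum_{t\in I}s_t\Big|^2\le C_0\Lambda^2\sum_{t\in I}\Delta_t .$$

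*(e) For every $i$, we have $b\cdot g_i\ge\delta_0/5$, $\;b\cdot r_i\ge0$, and $\sum_{t=i}^N\Delta_t\,u\cdot r_t\le-\delta_0\Lambda/2$. Moreover, $\Delta_5\,b\cdot r_5\ge10/\delta_0$ and $\sum_t\Delta_t\,b\cdot r_t\le C_0$.*

*Proof.* The run consists of $n$ episodes of four steps each. The first two pairs of an episode make all older pairs irrelevant, which is why the run does not depend on $m$. Steps of high and low curvature alternate. After the first low-curvature step, rule (2) creates a long direction in a new coordinate. After the second, it lengthens this direction enough to start the next episode. Appendix A computes one episode, and Appendix B verifies (a)–(e). ∎

### 3.3 Lower Bound

**Theorem 1** (Lower Bound for Standard L-BFGS). *There are absolute constants $c,C,\kappa_0>0$ such that the following holds. For every $\kappa\ge\kappa_0$ and every horizon $T$, there are a strongly convex $f\in C^\infty(\mathbb R^d)$ with $d\le2T+3$ and condition number at most $\kappa$, and a non-optimal point $x_0$, with this property. For every memory $5\le m\le c\kappa^{1/9}$, standard L-BFGS with exact line search satisfies*
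$$f(x_t)-f_\star\ \ge\ \frac12\exp\Big(-\frac{Ct}{\kappa^{10/9}}\Big)\big(f(x_0)-f_\star\big)\qquad\text{for all }t\le T.$$
*Each of the $T$ steps satisfies the strong Wolfe conditions for all $c_1\le1/4$ and all $c_2\in(c_1,1)$.*

*Proof.* We place slowly shrinking copies of the stalled run in subspaces such that consecutive copies are orthogonal. By (c), the concatenation is again an exact run, after a correction to the first four directions of each copy. Properties (a), (b) and (e) give the convexity inequalities between all pairs of iterates. Property (d) gives enough margin to interpolate with $L=O(1)$ and $\mu=\Omega(n^{-9})$. Each copy takes $4n+2$ iterations and removes only an $O(n^{-9})$ fraction of the optimality gap. The full proof is in Appendix C. ∎

**Remarks.** For each fixed $m\ge5$, all large $\kappa$ and all $\varepsilon\le1/4$, the worst-case complexity is therefore $\Omega(\kappa^{10/9}\log(1/\varepsilon))$. On the same function, gradient descent reaches relative error $\exp(-\Omega(\kappa^{1/9}))$ before L-BFGS reaches relative error $1/4$.

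## 4 Window-Minimum L-BFGS

We now show that a small change to (2) removes the obstruction.

### 4.1 Window-Minimum Algorithm

Keep the rest of the method unchanged, and for $t\ge1$ use
$$\gamma_t=\min_{\max(0,t-m)\le i<t}\ \frac{\Delta_i}{|y_i|^2}. \tag{5}$$
This stores one additional number per pair and requires neither $L$ nor $\mu$.

### 4.2 Determinant Bound

For the analysis, let $\hat H_{a,t}$ be obtained from $I/L$ by the updates $a,\dots,t-1$. Define
$$q_t=\frac{s_t^\top\hat H_{\max(0,t-m),\,t}^{-1}\,s_t}{\Delta_t}.$$

**Lemma 2** (Cost of Deletion). *If $\Delta_t>0$ and $|y_t|^2\le L\Delta_t$ for all $t$, then $\det\hat H_{a+1,t}\le2\det\hat H_{a,t}$ for all $a<t$. Consequently $\prod_{t<T}q_t\ge2^{-T}$ for every $T$.*

*Proof.* The oldest pair can lower the matrix only by a rank-one term, and that term can at most halve the determinant. We then telescope the determinant over insertions and deletions. Determinant arguments for BFGS go back to [14, 2]. Telescoping along a first-in-first-out window, with a separate charge for each deletion, was used for regression Gram matrices by Li, Wang and Cheng [8]. The details are in Appendix D. ∎

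### 4.3 Upper Bound

**Theorem 2** (Upper Bound for Window-Minimum L-BFGS). *Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient. For every $m\ge1$, L-BFGS with scaling (5) and any steps satisfying (3) obeys*
$$f(x_T)-f_\star\le\exp\Big(-\frac{c_1(1-c_2)\,T}{(m+1)\kappa}\Big)\big(f(x_0)-f_\star\big).$$

*Proof.* Under (5), the scale $\gamma_t$ cancels from the lower bound on the decrease in one step. What remains is proportional to $q_t|g_t|^2/((m+1)L)$, and Lemma 2 applies. See Appendix D. ∎

**Remarks.** For $m=1$, Theorem 2 is a statement about standard L-BFGS. For general $m$ and rule (2), the same proof gives the bound with $\kappa^2$ in place of $\kappa$.

## 5 Discussion and Conclusion

With any memory of five or more, standard L-BFGS has a worse worst-case exponent than gradient descent. Taking a minimum over the stored scaling factors removes this gap.

We do not determine the exact exponent of the standard method, and the memories $m=2,3,4$ remain open. The lower bound uses exact line search. It therefore rules out every $O(\kappa)$ guarantee that assumes only the Wolfe conditions, but it does not describe each particular line-search routine. Its constants are large, and it makes no claim about typical data.

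---

# Supplement to "L-BFGS Can Be Polynomially Slower Than Gradient Descent"

## A Construction of the Stalled Run

### A.1 Parameters and coordinates

For $0\le j\le n$, let $\delta_j=\delta_0\max\{2^{-j},1/n\}$. Then
$$\delta_{j+1}\in[\delta_j/2,\delta_j],\qquad \sum_j\delta_j\le4\delta_0,\qquad \Lambda=\delta_n^{-9/2}.$$
Let $\lambda_0=1$, and let $\lambda_j=1/\delta_j$ for $j\ge1$. Set
$$\Delta_{4j}=\lambda_j^{-2}\ \ (j\le n),\qquad \Delta_{4j+1}=\Delta_{4j+2}=\Delta_{4j+3}=\delta_j\ \ (j<n),\qquad \Delta_N=\delta_0 .$$

Start with orthonormal $g_0,g_1$. Then $r_0=g_0$ and $r_1=\Pi_0g_1=g_0+g_1$. Once the run has been constructed up to time $4j+1$, define
$$w_j=\lambda_jy_{4j}-g_{4j+1},\qquad A_j=r_{4j+1}-r_{4j}/\lambda_j,\qquad B_j=r_{4j+1},\qquad \varphi_j=|w_j| .$$
In particular $w_0=-g_0$, $A_0=g_1$, $B_0=g_0+g_1$ and $\varphi_0=1$.

Episode $j$, for $0\le j<n$, extends the run to time $4j+5$. We prove by induction that
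$$\varphi_j=\delta_j^{9/2}(1+O(\delta_j))\qquad(j\ge1). \tag{6}$$

For the rest of this appendix we fix $j$, drop it as a subscript, and **subtract $4j$ from all time indices**. A prime refers to episode $j+1$. Put
$$\hat\eta=\frac{\delta'^{\,9/2}}{\varphi},\qquad \tau=\frac{\hat\eta\,\delta^3\delta'}{16},\qquad \psi=\frac\varphi\tau,\qquad \epsilon=-\frac{4\tau}{\delta^2}.$$
The induction uses (6) only through $\hat\eta\le2$, so its error constant does not accumulate. We have $\tau=O(\delta^4)$ and $\epsilon=O(\delta^2)$.

Choose orthonormal vectors $u,v$ orthogonal to all vectors introduced so far. Put $Y=u/\varphi$ and $Z=v/\psi$. By (4),
$$A\cdot\lambda y_0=1,\qquad B\cdot y_0=0,\qquad A\cdot w=0,\qquad B\cdot w=-1 .$$
Hence $(A,B,Y,Z)$ is dual to the basis $(\lambda y_0,-w,\varphi u,\psi v)$ of
$$\mathcal V=\operatorname{span}(y_0,w,u,v).$$
We write $z\in\mathcal V$ in the coordinates $(A\cdot z,B\cdot z,Y\cdot z,Z\cdot z)$. Then $g_0=(1-1/\lambda,1,0,0)$ and $g_1=(1,1,0,0)$.

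Choose
$$g_2=(1,0,1,0).$$
Then $y_1=w+\varphi u$ and $r_1\cdot g_2=0$.

### A.2 Older pairs have no effect

**Lemma 3.** *Let $m\ge5$ and $2\le t\le5$, and suppose that $g_2,\dots,g_t\in\mathcal V$. Then $H_tg_t=M_t(\omega_t)g_t$, where $\omega_t=\gamma_t\psi^2$ and*
$$M_2(\omega)=AA^\top+\delta BB^\top+\omega\tau^2(B+Y)(B+Y)^\top+\omega ZZ^\top,$$
$$M_{t+1}(\omega)=\Pi_tM_t(\omega)\Pi_t^\top+\Delta_tr_tr_t^\top .$$
*Moreover, $\Pi_0^\top\cdots\Pi_{t-1}^\top g_t$ lies in $\operatorname{span}(u,v)$, and every $\Pi_i^\top$ with $i<0$ fixes this vector.*

*Proof.* The window at time $t$ contains the pairs $0,\dots,t-1$. Let $H^-$ be the result of applying the older pairs in the window to $\gamma_tI$. Those pairs are orthogonal to $u$ and $v$. So their maps $\Pi_i,\Pi_i^\top$ fix $u$ and $v$, and $H^-$ acts on $\operatorname{span}(u,v)$ as $\gamma_tI$.

The vectors $y_0,y_1,u,v$ form a basis of $\mathcal V$. By (4), the map $\Pi_0^\top\Pi_1^\top$ annihilates $y_0$ and $y_1$, and it fixes $u$ and $v$. It therefore maps $\mathcal V$ into $\operatorname{span}(u,v)$. Direct calculation gives
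$$\Pi_1\Pi_0u=\varphi(B+Y),\qquad \Pi_1\Pi_0v=\psi Z,\qquad \Pi_1r_0=-\lambda A .$$
Since $\Delta_0\lambda^2=1$ and $\Delta_1=\delta$, updating $H^-$ by pairs $0$ and $1$ gives a matrix that agrees with $M_2(\omega_t)$ on $\mathcal V$. For $2\le i<t$, the map $\Pi_i^\top$ preserves $\mathcal V$, because $y_i\in\mathcal V$. The agreement therefore survives the remaining updates. ∎

### A.3 Directions 2 and 3

Since $|y_1|^2=2\varphi^2$, we have $\omega_2\tau^2=\delta/2$. Lemma 3 gives
$$r_2=(1-\theta)A+\theta(B+Y),\qquad \theta=\frac{\delta}{2+\delta}. \tag{7}$$

For a number $\beta\in[0.4,0.6]$ to be fixed below, choose
$$g_3=(1,\ \beta,\ -2/\delta-\beta,\ 1).$$
Then $r_2\cdot g_3=0$. The map $\Pi_2$ sends $A,\ B,\ B+Y,\ Z$ to
$$A,\qquad B+\beta r_2,\qquad -(2/\delta)A,\qquad Z+r_2,$$
respectively. With $K(\omega)=1+4\omega\tau^2/\delta^2$, this gives
$$M_3(\omega)=K(\omega)AA^\top+\delta(B+\beta r_2)(B+\beta r_2)^\top+\omega(Z+r_2)(Z+r_2)^\top+\delta r_2r_2^\top .$$

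We have $|y_2|^2=\psi^2(1+O(\tau^2/\delta^2))$. Thus $\omega_3=\delta(1+O(\delta))$ and $K_3:=K(\omega_3)=1+O(\delta)$. Applying $M_3(\omega_3)$ to $g_3$,
$$r_3=\frac{K_3A+\delta\beta(B+\beta r_2)+\omega_3(Z+r_2)}{K_3+\delta\beta^2+\omega_3}. \tag{8}$$

Expand $r_3$ in $A,B,Y,Z$. Its $Y$-coefficient is $O(\delta^2)$ and its $Z$-coefficient is $O(\delta)$. Write its $B$-coefficient as $1/\nu$. Then $\theta\nu$ is continuous in $\beta$ and equals $(1+O(\delta))/(2\beta)$. By the intermediate value theorem we can fix $\beta=1/2+O(\delta)$ such that
$$\theta\nu=1-\epsilon .$$
In particular $\nu=(2/\delta)(1+O(\delta))$.

### A.4 Direction 4

Choose
$$g_4=g_3+\nu w,$$
so that $y_3=(0,-\nu,0,0)$. Then $r_3\cdot g_4=0$ and $r_2\cdot y_3=-(1-\epsilon)$. The map $\Pi_3$ fixes $A$ and $Z$. Define
$$p=\Pi_3r_2=r_2-(1-\epsilon)r_3,\qquad W=Z+p,\qquad Q=K_3A+\omega_3W .$$

Since $y_3\cdot p=0$, the vectors $p$, $W$ and $Q$ have no $B$-component. The $Y$-coefficient of $W$ is $p_Y=(\delta/2)(1+O(\delta))$, and its $Z$-coefficient is $1+O(\delta)$. Using $r_3\cdot g_2=r_3\cdot g_3=1$, we find
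$$W\cdot g_2=W\cdot g_3=W\cdot g_4=\epsilon . \tag{9}$$

By (8) and $\Pi_3r_3=0$, we have $\Pi_3(B+\beta r_2)=-Q/(\delta\beta)$. Therefore
$$M_4(\omega)=K(\omega)AA^\top+\frac{QQ^\top}{\delta\beta^2}+\omega WW^\top+\delta pp^\top+\delta r_3r_3^\top . \tag{10}$$

Rule (2) gives $\omega_4=\delta/(\nu\tau)^2$. Up to factors $1+O(\delta)$,
$$K(\omega_4)\approx1,\qquad Q\cdot g_4\approx1,\qquad \frac1{\delta\beta^2}\approx\frac4\delta,\qquad \omega_4\epsilon\approx-\frac\delta\tau,\qquad \omega_4\epsilon^2\approx\frac4\delta .$$
Also $p\cdot g_4=\epsilon-1$. Substituting these values and $p=W-Z$ into (10) gives
$$M_4(\omega_4)g_4=\frac4\delta(1+O(\delta))A-\frac\delta\tau(1+O(\delta))W+O(\delta)Z,$$
$$g_4\cdot M_4(\omega_4)g_4=\frac8\delta(1+O(\delta)).$$
Thus $r_4=\sigma_AA+\sigma_WW+\sigma_ZZ$, with $\sigma_W=-\frac{\delta^2}{8\tau}(1+O(\delta))$ and $\sigma_Z=O(\delta^2)$. By (9) and $r_4\cdot g_4=1$, we have $r_4\cdot g_2=1-\sigma_Z$.

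Put $R=-\sigma_Wp_Y$. In the basis $A,Y,Z$ we obtain
$$r_4=(1-\sigma_Z+R)A-RY+O(R/\delta)Z,\qquad R=\frac{\delta^3}{16\tau}(1+O(\delta))=\frac{\lambda'}{\hat\eta}(1+O(\delta)). \tag{11}$$

### A.5 Direction 5

Put $\eta=\lambda'/R=\hat\eta(1+O(\delta))$. Let
$$w'=(0,\ O(\delta\eta),\ \eta,\ 0), \tag{12}$$
where the second coordinate is chosen so that $r_3\cdot w'=0$. Its size follows from the coefficients of $r_3$ found in A.3. By (11), $r_4\cdot w'=-\lambda'$. Choose
$$g_5=\frac{\lambda'g_4+w'}{\lambda'-1},\qquad\text{so that}\qquad y_4=\frac{g_4+w'}{\lambda'-1}. \tag{13}$$

Then $r_4\cdot g_5=0$ and $\lambda'y_4-g_5=w'$. So $w'$ is indeed the vector $w_{j+1}$ of A.1. Its norm is $\eta\varphi(1+O(\delta))=\delta'^{\,9/2}(1+O(\delta))$, which proves (6) for $j+1$.

It remains to compute $A'$ and $B'=r_5$. Since $v\cdot(g_4+w')=\psi$ and $\Delta_4=\lambda'^{-2}$, we have $\omega_5\le1$. Furthermore,
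$$A\cdot g_5=1+O(\delta),\qquad W\cdot g_5=O(\delta^2),\qquad p\cdot g_5=O(1),\qquad r_3\cdot g_5=0 .$$
By (10),
$$M_4(\omega_5)g_5=\frac4\delta(1+O(\delta))A+O(1)W+O(\delta)Z,\qquad g_5\cdot M_4(\omega_5)g_5=\frac4\delta(1+O(\delta)).$$
Let $h$ be the first of these divided by the second. It lies in $\operatorname{span}(A,Y,Z)$, with $Y$-coefficient $O(\delta^2)$ and $Z$-coefficient $O(\delta)$.

By Lemma 3 and (4), $r_5=\Pi_4h$. Hence $A'=h+\xi r_4$ for some scalar $\xi$. The identity $A'\cdot w'=0$ forces the $Y$-coefficient of $A'$ to vanish, so $\xi R=O(\delta^2)$. By (11), the $Z$-coefficient of $A'$ is then $O(\delta)$. Finally, $A'\cdot g_4=1-\delta'$ determines the $A$-coefficient. We conclude that
$$A'=(1+O(\delta))A+O(\delta)Z,\qquad B'=A'+r_4/\lambda' . \tag{14}$$
This completes the episode. None of the vectors depends on $m$.

## B Proof of Lemma 1

Time indices are global again. Property (a) follows from $\sum_j\delta_j\le4\delta_0$. The same bound shows that any product of factors $1+O(\delta_j)$ over distinct episodes equals $1+O(\delta_0)$.

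### B.1 Later directions against earlier gradients

Fix $i\ge1$ and write $g=g_i$. We claim that, whenever $i\le4j+1$,
$$A_j\cdot g=1+O(\delta_0),\qquad B_j\cdot g\ge A_j\cdot g . \tag{15}$$

Consider first the smallest such $j$. If $j=0$, then $i=1$ and both products equal $1$. Otherwise $g$ is one of the gradients with local index $2,3,4,5$ in episode $j-1$. Their products with $r_{4j}$ are $1-\sigma_Z,\ 1,\ 1,\ 0$, respectively. Their $A$-coordinates are $1+O(\delta_{j-1})$ and their $Z$-coordinates are $O(1)$. So (14) gives (15).

Now suppose that $i\le4j+1$ and $j<n$. Then $g$ is orthogonal to $Y_j$ and $Z_j$. By (11) and (14),
$$r_{4j+4}\cdot g=(1+O(\delta_j^2)+R_j)\,A_j\cdot g,\qquad A_{j+1}\cdot g=(1+O(\delta_j))\,A_j\cdot g . \tag{16}$$
This propagates (15).

By (7), (8) and (15), the products $r_{4j+2}\cdot g$ and $r_{4j+3}\cdot g$ are at least $1-O(\delta_0)$. We also have $r_i\cdot g_i=r_{i+1}\cdot g_i=1$. Together these cover all $t\ge i$ and prove the first assertion of (b).

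For $g_0$, we have $A_0\cdot g_0=0$ and $B_0\cdot g_0=1$. Its products with $r_0,r_1,r_2,r_3$ are $1,\ 1,\ \theta_0,\ 1/\nu_0$. By (7), (8), (11) and (14), every $r_t$ with $t\ge4$ is a combination of $A_0$ and the vectors $u_j,v_j$. All of these are orthogonal to $g_0$. Together with the last assertion of Lemma 3, this proves (c).

### B.2 Earlier directions against later gradients

First let $4j\le t<i\le4j+3$. Using $r_{4j}=\lambda_j(B_j-A_j)$ and the explicit coordinates, we find $r_t\cdot g_i\le0$, with the single exception $r_{4j+1}\cdot g_{4j+3}=\beta_j\le0.6$.

Now let $g=g_i$ with $i\ge4j+4$. By (13), $\mathcal V_{j+1}$ is spanned by $g_{4j+4}$, $w_{j+1}$, $u_{j+1}$ and $v_{j+1}$, and the first two of these lie in $\mathcal V_j$. By induction,
$$g=a\,g_{4j+4}+a'\,w_{j+1}+z,$$
where $z$ is a combination of the $u_l,v_l$ with $l>j$. The vector $z$ is orthogonal to $r_t$ for all $t\le4j+5$. Taking products with $A_{j+1}$, $B_{j+1}$, $A_j$ and $B_j$ gives
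$$a=\frac{A_{j+1}\cdot g}{1-\delta_{j+1}}=A_j\cdot g,\qquad a'=a-B_{j+1}\cdot g,\qquad B_j\cdot g=a(\beta_j-\nu_j)+a'\,O(\delta_j\eta_j).$$

We use downward induction on $j$, starting at $j=\lfloor i/4\rfloor$, where the coordinates of $g$ are explicit. The first identity gives $a=1+O(\delta_0)$. If $|B_{j+1}\cdot g|\le2.1/\delta_{j+1}$, then $|a'|\le2.2/\delta_{j+1}$, and so
$$B_j\cdot g=-\frac2{\delta_j}(1+O(\delta_0)). \tag{17}$$
In particular $|B_j\cdot g|\le2.1/\delta_j$, which closes the induction.

It follows that $r_{4j}\cdot g<0$ and $r_{4j+1}\cdot g<0$. Also $r_{4j+3}\cdot g=0$, by the choice of $w_{j+1}$. Finally, (6) and $\varphi_0=1$ give $\delta_j\eta_j/\delta_{j+1}\le1+O(\delta_0)$. Hence
$$r_{4j+2}\cdot g=-a(1-\epsilon_j)+a'\theta_j\eta_j(1+O(\delta_j))\le-1+1.1+O(\delta_0)\le0.6 .$$
This completes the proof of (b).

### B.3 Norms

Put $\ell_t=\sqrt{\Delta_t}$ if $4$ divides $t$, and $\ell_t=\Delta_t$ otherwise. For every interval $I$,
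$$\Big(\sum_{t\in I}\ell_t\Big)^2\le C\sum_{t\in I}\Delta_t . \tag{18}$$
This is clear when $|I|=1$. Otherwise every index $4j\in I$ with $j\ge1$ has a neighbour in $I$ whose $\Delta$ is at least $\delta_j=\ell_{4j}$. Thus $\sum_I\ell_t\le2\sum_I\Delta_t$, and (18) follows from (a).

All quantities in episode $0$ are bounded by constants. For $j\ge1$, (6) gives
$$\psi_j=\frac{16\varphi_j^2}{\delta_j^3\,\delta_{j+1}^{11/2}}\asymp\sqrt{\delta_j},\qquad \eta_j\asymp1 .$$

The vectors $y_{4j+1}$, $\;y_{4j+2}-\psi_jv_j$ and $y_{4j+3}$ have norm $O(\varphi_j/\delta_j)\le C\delta_j$. Together with (13) and the orthogonality of $v_j$, this gives
$$|g_{4j+4}|^2\le(1+C\delta_j)|g_{4j}|^2+C\delta_j .$$
So the gradients are bounded, and $|y_{4j}|\le C\ell_{4j}$. Apart from the mutually orthogonal terms $\psi_jv_j$, each $y_t$ therefore has norm at most $C\ell_t$. Since $\psi_j^2\le C\Delta_{4j+2}$, (18) gives the first inequality of (d).

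By (14), $|A_j|^2\le C(1+\sum_l\delta_l^2/\psi_l^2)\le C$. Then (11) gives
$$|r_{4j+4}|\le CR_j/\varphi_j\le C\delta_{j+1}^{-11/2}.$$
By (14), (7) and (8), the directions $r_{4j+1},r_{4j+2},r_{4j+3}$ have norm at most $C\delta_j^{-9/2}$. Hence $|s_t|\le C\Lambda\ell_t$ for every $t$, and (18) gives the second inequality of (d).

### B.4 The vectors $b$ and $u$

Let $b$ be the unit vector along $g_1+(\delta_0/4)g_0$, and let $u=u_{n-1}$.

For $i\ge1$, Section B.2 gives $g_1\cdot g_i=A_0\cdot g_i=1+O(\delta_0)$ and $g_0\cdot g_i=(B_0-A_0)\cdot g_i\ge-2.2/\delta_0$. Thus $b\cdot g_i\ge0.4$. Also $b\cdot g_0\ge\delta_0/5$.

Every $r_t$ has a nonnegative product with $g_0$ and with $g_1$, so $b\cdot r_t\ge0$. By (14) and (16), $B_{j+1}\cdot g_1$ lies between $1/(2\eta_j)$ and $2+3/\eta_j$. Since $\eta_0=\delta_1^{9/2}(1+O(\delta_0))$,
$$\Delta_5\,b\cdot r_5\ge\delta_1^{-7/2}/3\ge10/\delta_0 .$$
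Since $\eta_j\ge c$ for all $j$, equations (7), (8) and (16) also give $\Delta_t\,b\cdot r_t\le C\ell_t$. The sum of these terms is bounded.

Only the last four directions have a component along $u$. By (7) and (8), the indices $N-3$ and $N-2$ contribute $O(\delta_{n-1}^2/\varphi_{n-1})=O(\delta_0^2\Lambda)$ to $\sum_t\Delta_t\,u\cdot r_t$. By (11), the index $N-1$ contributes a negative amount. By (14), the index $N$ contributes
$$-\frac{\delta_0}{\eta_{n-1}\varphi_{n-1}}=-\delta_0\Lambda(1+O(\delta_0)).$$
This proves (e). ∎

## C Proof of Theorem 1

We use the following interpolation theorem.

**Fact** ([15, Theorem 4]). *Let $0\le\mu<L$. A finite family $(x_i,g_i,f_i)$ consists of points, gradients and values of a $\mu$-strongly convex function with $L$-Lipschitz gradient if and only if, for all $i,j$,*
$$f_j-f_i-g_i\cdot(x_j-x_i)\ge\frac{\frac1L|g_i-g_j|^2+\mu|x_i-x_j|^2-\frac{2\mu}L(g_i-g_j)\cdot(x_i-x_j)}{2(1-\mu/L)} .$$

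Take the run of Lemma 1 with $n$ large. Let $P=N+1=4n+2$, and suppose that $5\le m\le P-4$.

### C.1 Chaining

Define $\chi$, $\rho\in(0,1)$ and a unit vector $b'$ by
$$\chi=\frac{2C_0}{\delta_0\Lambda},\qquad \rho^4=1-\chi^2,\qquad b'=\rho^2b+\chi u .$$
The gradients are bounded, by (a) and (d). So for large $n$, property (e) gives
$$b'\cdot g_i\ge\delta_0/10,\qquad \sum_{t=i}^N\Delta_t\,b'\cdot r_t\le0\qquad\text{for every }i. \tag{19}$$

Let $V$ be the finite-dimensional space containing the run and $b,u$. Choose linear isometries $E_k:V\to\ell^2$ for $k\ge0$, with ranges $U_k$, as follows. The ranges $U_0$ and $U_1$ are orthogonal. For each $k\geq0$, we set $E_{k+2}b=E_kb'$ and take $E_{k+2}(b^\perp)$ orthogonal to all earlier ranges. Then ranges of opposite parity are orthogonal, and for $l\ge1$,
$$E_kz\cdot E_{k+2l}z'=\rho^{2l-2}\,(z\cdot b')(b\cdot z'). \tag{20}$$

Write $(k,t)$ for the time $kP+t$, where $0\le t\le N$. We call $k$ the *phase*. Define
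$$\bar g_{k,t}=\rho^kE_kg_t,\qquad \bar\Delta_{k,t}=\rho^{2k}\Delta_t,\qquad \bar r_{k,t}=\rho^{-k}E_kr_t+(r_t\cdot g_0)\,z_{k-1},$$
where $z_k=\rho^{-k}E_kr_N$ and $z_{-1}=0$. By (c), $\bar r_{k,t}\in U_k$ for $t\ge4$, and $\bar r_{k,N}=z_k$.

**Lemma 4.** *The sequence $(\bar g,\bar r,\bar\Delta)$ is an exact run with memory $m$.*

*Proof.* Each direction is orthogonal to the next gradient, by Lemma 1 and because $U_k\perp U_{k\pm1}$. It remains to check that the directions are those of L-BFGS.

Phase $0$ is a copy of the original run, so fix $k\ge1$. The scaled copy $(\rho^kE_kg_t,\ \rho^{-k}E_kr_t,\ \rho^{2k}\Delta_t)_t$ is an exact run in $U_k$. Denote its matrices by $\Pi_t$ and $H_t$, and those of the chained sequence by $\bar\Pi_t$ and $\bar H_t$. For $t\ge1$ the two sequences have the same $\gamma_t$.

For $z\in U_k$ put
$$Jz=z+(\bar g_{k,0}\cdot z)\,z_{k-1}.$$
The chained directions are the images under $J$ of the directions of the scaled copy. Since $z_{k-1}\perp U_k$, on $U_k$ we have $\bar\Pi_t^\top=\Pi_t^\top$ and $\bar\Pi_tJ=J\Pi_t$ for $t<N$. Hence the relation "$\bar H=JH$ on $U_k$" is preserved when both matrices are updated by their respective pair $t$.

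Suppose first that $t<m$. The window then begins with pairs of phase $k-1$ whose local indices are at least $P-m\ge4$. All but the last of these pairs lie in $U_{k-1}$, so after them the matrix still acts on $U_k$ as $\gamma I$. The last pair has direction $z_{k-1}$ and gradient difference $\bar g_{k,0}-\bar g_{k-1,N}$. After it, the matrix acts on $U_k$ as $\gamma J$. Thus $\bar H_t\bar g_{k,t}=JH_t\bar g_{k,t}$, where for $t=0$ we choose the arbitrary $\gamma_0$ of the scaled copy to match.

Suppose next that $t\ge m$. The window then lies within phase $k$, and the initial matrix is $\gamma I$ rather than $\gamma J$. In computing $\bar H_t\bar g_{k,t}$, the initial matrix is applied only to $\Pi_{t-m}^\top\cdots\Pi_{t-1}^\top\bar g_{k,t}$. By (c), $J$ fixes this vector. So again $\bar H_t\bar g_{k,t}=JH_t\bar g_{k,t}$.

Finally, $J$ does not change products with vectors of $U_k$, so the normalizations agree. ∎

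### C.2 Convexity inequalities

Assign the weight $\vartheta_{k,0}=1/4$ to the first step of each phase, and $\vartheta_{k,t}=3/4$ to the other steps. Using single time indices, set
$$x_0=0,\qquad x_{t+1}=x_t-\bar\Delta_t\bar r_t,\qquad f_t=\sum_{i\ge t}\vartheta_i\bar\Delta_i .$$
Define
$$D_{ij}=f_j-f_i-\bar g_i\cdot(x_j-x_i),\qquad S_{ij}=\sum_{\min(i,j)\le t<\max(i,j)}\bar\Delta_t .$$

**Lemma 5.** *For all $i,j$, we have $D_{ij}\ge S_{ij}/15$.*

*Proof.* Let $i=(k,i_0)$.

*Case $j<i$.* Here $D_{ij}=\sum_{j\le t<i}\bar\Delta_t(\vartheta_t-\bar g_i\cdot\bar r_t)$. By (b), each term in phase $k$ is at least $0.15\,\bar\Delta_t$.

The interval meets each earlier phase in a final segment. On that segment we claim that $\sum_t\bar\Delta_t\,\bar g_i\cdot\bar r_t\le0$. For a phase of the same parity as $k$, this follows from (19), (20) and $b\cdot g_{i_0}>0$. For a phase $k'$ of the other parity, only the term in $z_{k'-1}$ contributes. Its contribution is nonpositive by (20), since $r_t\cdot g_0\ge0$ and $b'\cdot r_N\le0$. Hence $D_{ij}\ge0.15\,S_{ij}$.

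*Case $j>i$.* Here $D_{ij}=\sum_{i\le t<j}\bar\Delta_t(\bar g_i\cdot\bar r_t-\vartheta_t)$. All the products $\bar g_i\cdot\bar r_t$ with $t\ge i$ are nonnegative, by (b), (c), (e), (19) and (20).

If $i_0\ge1$, each term in phase $k$ is at least $0.24\,\bar\Delta_t$ by (b), and we set these terms aside. We split the remaining times into consecutive blocks. The first block starts at $(k,0)$ if $i_0=0$, and at $(k+1,0)$ if $i_0\ge1$. The later blocks start at $(k+2l,5)$ for $l=1,2,\dots$.

If a block starts at time $t$ in phase $k'$, then
$$\bar\Delta_t\,\bar g_i\cdot\bar r_t\ge0.99\rho^{2k'} .$$
For the first block, the left side is $\rho^{2k}$ or $\rho^{2k+2}\,r_N\cdot g_{i_0}$. For a later block, (20) shows that it equals $\rho^{2k'-2}(b'\cdot g_{i_0})\,\Delta_5\,b\cdot r_5$. This is at least $\rho^{2k'}$ by (19) and (e).

Each block meets at most three phases. By (a), it has $\sum\bar\Delta_t\le3.03\rho^{2k'}$ and $\sum\vartheta_t\bar\Delta_t\le0.78\rho^{2k'}$. So every nonempty initial segment of the block contributes at least $0.21\rho^{2k'}$ to $D_{ij}$. This is more than $1/15$ of its contribution to $S_{ij}$. ∎

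**Lemma 6.** *For all $i,j$, we have $|\bar g_i-\bar g_j|^2\le CS_{ij}$ and $|x_i-x_j|^2\le C\Lambda^2S_{ij}$.*

*Proof.* Let $i<j$. By (a) and (d), $|r_N|\le C\Lambda$. If $i$ and $j$ lie in the same phase, both bounds follow from (a), (c) and (d).

Otherwise, let $k_1\le k\le k_2$ be the phases that meet the interval $[i,j)$. In each of them the interval contains the first step or the last step. Hence
$$S_{ij}\ge\delta_0\sum_{k=k_1}^{k_2}\rho^{2k}.$$
The first bound follows because $|\bar g_i|,|\bar g_j|\le C\rho^{k_1}$.

For the second bound, group the steps by subspace:
$$x_i-x_j=\sum_{k=\max(0,k_1-1)}^{k_2}\rho^kE_kd_k .$$
Each $d_k$ is a sum of $\Delta_tr_t$ over an interval, plus a bounded multiple of $r_N$. By (d) and (e), $|d_k|\le C\Lambda$ and $|b\cdot d_k|\le C$. Since $\chi\Lambda$ is a constant, also $|b'\cdot d_k|\le C$. Expanding the square with (20) gives
$$|x_i-x_j|^2\le C\sum_k\rho^{2k}\Big(\Lambda^2+\sum_{l\ge1}\rho^{4l-2}\Big)\le C(\Lambda^2+\chi^{-2})\sum_k\rho^{2k}\le C\Lambda^2S_{ij}.\qquad∎$$

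### C.3 Interpolation and conclusion

By Lemma 6, the $x_t$ converge to a point $x_\infty$. Put $\bar g_\infty=0$ and $f_\infty=0$. By continuity, Lemmas 5 and 6 also hold when one index is $\infty$. We keep the indices $0,\dots,T,\infty$ and work in the span of their points and gradients, which has dimension at most $2T+3$.

By the two lemmas, there is a constant $C_1\ge2$ such that $L_1=C_1$ and $\mu_1=1/(C_1\Lambda^2)$ satisfy
$$D_{ij}\ge\frac{|\bar g_i-\bar g_j|^2}{L_1}+\mu_1|x_i-x_j|^2 .$$
Also $(\bar g_i-\bar g_j)\cdot(x_i-x_j)=D_{ij}+D_{ji}\ge0$ and $\mu_1\le L_1/2$. The Fact therefore gives a $\mu_1$-strongly convex interpolant with $L_1$-Lipschitz gradient.

To make the interpolant smooth, convolve it with a mollifier of small radius. This preserves both constants, and it changes the values and gradients at the interpolation points by arbitrarily small amounts. These points are finitely many, and they are distinct by Lemma 5. We correct the errors by adding affine functions multiplied by fixed bump functions with disjoint supports. The Hessian of the correction tends uniformly to zero with the radius. We obtain an interpolant $f\in C^\infty$ with
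$$\tfrac12\mu_1I\preceq\nabla^2f\preceq2L_1I .$$
Its condition number is at most $C_2n^9$ for a constant $C_2$. Its minimizer is $x_\infty$, and $f_\star=0$.

Run standard L-BFGS with exact line search on $f$ from $x_0$. By Lemma 4 and induction, its search direction at $x_t$ is a positive multiple of $-\bar r_t$. Since $\nabla f(x_{t+1})\cdot\bar r_t=0$, the point $x_{t+1}$ is the unique minimizer on that ray. So the method produces $x_0,\dots,x_T$. Moreover,
$$f(x_t)-f(x_{t+1})=\vartheta_t\bar\Delta_t\ge\tfrac14\big|\nabla f(x_t)\cdot(x_{t+1}-x_t)\big| .$$
The strong Wolfe conditions therefore hold as claimed.

By construction $f_{kP}=\rho^{2k}f_0$. For large $n$ we have $\rho^2\ge e^{-\chi^2}\ge1/2$. Hence, for $t\le T$,
$$\frac{f(x_t)-f_\star}{f(x_0)-f_\star}\ge\rho^{2(t/P+1)}\ge\frac12e^{-\chi^2t/P}\ge\frac12e^{-Ct/n^{10}} .$$
Given $\kappa$, take the largest $n$ with $C_2n^9\le\kappa$. Then $n\asymp\kappa^{1/9}$, and every memory $5\le m\le4n-2$ is covered. This proves Theorem 1. ∎

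## D Proofs for Window-Minimum L-BFGS

We use two standard properties of the update (1), $H\mapsto H_+$ (see [13, Chapter 6]):
$$\det H_+=\frac{s^\top H^{-1}s}{s\cdot y}\det H,\qquad H_+^{-1}\preceq H^{-1}+\frac{yy^\top}{s\cdot y}. \tag{21}$$

*Proof of Lemma 2.* The updates $a+1,\dots,t-1$ compose to a map $X\mapsto FXF^\top+G$ with $G\succeq0$. This map sends $I/L$ to $\hat H_{a+1,t}$, and it sends $\hat H_{a,a+1}$ to $\hat H_{a,t}$.

Let $e=y_a/|y_a|$. By (21), $\hat H_{a,a+1}^{-1}\preceq L(I+ee^\top)$, so $\hat H_{a,a+1}\succeq(I-\frac12ee^\top)/L$. With $z=Fe/\sqrt L$, we obtain
$$\hat H_{a,t}\succeq\hat H_{a+1,t}-\tfrac12zz^\top,\qquad zz^\top\preceq\hat H_{a+1,t}.$$
The matrix determinant lemma gives $\det\hat H_{a,t}\ge\frac12\det\hat H_{a+1,t}$.

Now follow the window from $\hat H_{0,0}=I/L$ up to time $T$. Then delete the remaining pairs, oldest first, to reach $\hat H_{T,T}=I/L$. By (21), inserting pair $t$ multiplies the determinant by $q_t$. Each of the $T$ deletions multiplies it by at most $2$. Hence $1\le2^T\prod_{t<T}q_t$. ∎

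*Proof of Theorem 2.* We may assume that no gradient before time $T$ vanishes. The Wolfe conditions give $\Delta_t\ge(1-c_2)|g_t\cdot s_t|>0$. Convexity and smoothness give $|y_t|^2\le L\Delta_t$. Since $s_t$ is parallel to $H_tg_t$,
$$f(x_t)-f(x_{t+1})\ge c_1(1-c_2)\frac{(g_t\cdot s_t)^2}{\Delta_t}=c_1(1-c_2)\,\frac{s_t^\top H_t^{-1}s_t}{\Delta_t}\;g_t^\top H_tg_t .$$

Let $t\ge1$. Since $L\gamma_t\ge1$, we have $H_t\preceq L\gamma_t\hat H_{\max(0,t-m),t}$. Thus $s_t^\top H_t^{-1}s_t/\Delta_t\ge q_t/(L\gamma_t)$. By (5) and (21), $H_t^{-1}\preceq(m+1)\gamma_t^{-1}I$. Therefore
$$f(x_t)-f(x_{t+1})\ge\frac{c_1(1-c_2)\,q_t}{(m+1)L}\,|g_t|^2 .$$
This also holds for $t=0$, because $H_0$ is a multiple of the identity.

Strong convexity gives $|g_t|^2\ge2\mu(f(x_t)-f_\star)$, and so
$$f(x_T)-f_\star\le\exp\Big(-\frac{2c_1(1-c_2)}{(m+1)\kappa}\sum_{t<T}q_t\Big)\big(f(x_0)-f_\star\big).$$
By Lemma 2 and the inequality of arithmetic and geometric means, $\sum_{t<T}q_t\ge T/2$. This proves the theorem.

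Under rule (2), use $H_t^{-1}\preceq(m+1)LI$ and $\gamma_t\le1/\mu$ instead. This loses one factor of $\kappa$, as stated in the remarks after Theorem 2. ∎
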